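\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\tE{\widetilde E}
\newcommand\tV{\widetilde V}
\newcommand\tOmega{\widetilde\Omega}
\newcommand\tu{\tilde u}
\newcommand\N{\mathcal N}
\newcommand\cC{\mathcal C}
\newcommand\cL{\mathcal L}
\newcommand\R{\mathbb R}
\newcommand\RG{R_\Gamma}
\newcommand\var{\mathrm{var}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Convergence Rates for Primal Domain Decomposition\\ When the Interface Trace Has Bounded Variation}
\author{Claude}
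\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park's decoupled augmented Lagrangian method for convex imaging problems has squared residual $O(1/n)$ after $n$ rounds of local solves. Known acceleration gives $O(1/n^2)$ and, for Lipschitz energies, an energy error $O(1/n)$. These orders are optimal in high dimension if only the distance to a solution is known. We go beyond them by using a bound $\nu$, supplied to the algorithm, on the variation of a solution along the subdomain interfaces. For convex energies with a critical point and solvable local problems, the primal term in the squared residual bound becomes $O(\nu^2/n^4)$, while the multiplier term is $O(1/n^2)$. For Lipschitz energies the energy error is $O(\nu/n^2)$. Matching lower bounds for the two new orders are proved for deterministic methods. The algorithm adds a global centroid computation in dimension $O(n^2)$ to each of its first $n$ rounds. For total variation models with intensities in $[0,1]$ and a local Lipschitz convex fidelity, a random shift of the subdomain grid gives the $O(1/n^2)$ energy rate with probability at least $1/2$. The constant grows with the number of subdomains but is independent of the resolution, and no strong convexity is needed.
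\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
A variational imaging model recovers an image by solving
\begin{equation}
\label{general}
\min_u\,\{E(u):=F(Au)+R(u)\},
\end{equation}
where $F(Au)$ compares $u$ with the data and $R$ is a regularizer. With total variation as the regularizer, examples include Rudin--Osher--Fatemi (ROF) denoising~\cite{ROF}, $TV$-$L^1$ restoration~\cite{CE} and convex Chan--Vese segmentation~\cite{CEN}. The last two energies are neither smooth nor strongly convex.

Domain decomposition methods (DDMs) replace~\eqref{general} by problems on subdomains that are solved in parallel. We call one such parallel solve a \emph{round}. The energy couples neighboring subdomains, and plain block relaxation can miss the minimizer~\cite{LN}. Much of the literature therefore works with dual formulations. For quadratic fidelity terms, these give the rate $O(1/n)$~\cite{CTWY,HL}, the accelerated rate $O(1/n^2)$~\cite{LP}, and pseudo-linear convergence~\cite{ParkPL}. A primal-dual DDM for the $L^1$ fidelity was given in~\cite{LNP}.

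Park~\cite{Park} introduced a primal framework for general local convex energies, together with a decoupled augmented Lagrangian method. His rate theorem reads
\begin{equation}
\label{old}
\|P_B(\tu^{(n)}-\tu^{(n+1)})\|^2+\frac{\|\lambda^{(n)}-\lambda^{(n+1)}\|^2}{\eta^2}
\le\frac1{n+1}\Big(\|P_B(\tu^{(0)}-\tu^*)\|^2+\frac{\|\lambda^{(0)}-\lambda^*\|^2}{\eta^2}\Big).
\end{equation}
Here $P_B$ averages the copies of each pixel, $\eta$ is the penalty parameter, and $(\tu^*,\lambda^*)$ is a critical point. He left the choice of $\eta$ and the acceleration of the method as subjects for further study.

The anchoring techniques of Kim~\cite{Kim} and Lieder~\cite{Lieder} replace $1/(n+1)$ in~\eqref{old} by $1/(n+1)^2$. For Lipschitz energies this improves the resulting bound on the energy error from $O(n^{-1/2})$ to $O(1/n)$. If only the initial distance is known, these orders cannot be improved in high dimension~\cite{PR,WS}. Linear rates are available in other regimes. Local ones hold under regularity conditions, with constants depending on the instance; see~\cite{DLY} for recent work. The bounds for cutting plane methods~\cite{NY} need a number of rounds at least proportional to the number of interface pixels. Neither gives a bound that is uniform in the resolution.

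The bound~\eqref{old} treats the solution as an arbitrary vector in a Euclidean ball. A minimizer of a total variation model is far from arbitrary: along a typical line it has bounded variation. In this paper we determine exactly how much this information is worth. Let $M$ be the size of the interface and let $\nu$ be a known bound on the variation of a solution along it. Our results are as follows, with $C$ denoting absolute constants.
\begin{itemize}
\item For convex energies with solvable local problems and a multiplier satisfying a known bound $\|\lambda^*\|\le\Lambda$, the squared residual after $2n$ rounds is at most
\[
C\Big(\frac{M\nu^2}{n^4}+\frac{\Lambda^2}{\eta^2n^2}\Big).
\]
For intensities of order one, the corresponding first term is $M/n$ in~\eqref{old}, even when only interface pixels are penalized, and $M/n^2$ after anchoring.
\item If the energy is $\Lambda$-Lipschitz in the interface values, an explicit penalty parameter gives the energy error $C\Lambda\sqrt M\,\nu/n^2$. For $2\le\nu\le n$ and large $M$, no deterministic method based on local solves improves the order of this bound, or of the term $M\nu^2/n^4$.
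\item For total variation models with intensities in $[0,1]$ and a randomly shifted subdomain grid, $\nu$ is independent of the resolution with probability at least $1/2$. To our knowledge, this gives the first resolution-independent energy rate better than $1/n$ for a DDM applied to the $TV$-$L^1$ or Chan--Vese model.
\end{itemize}

These results concern a modified method. It uses Park's local problems with the penalty restricted to the interface, but chooses their input as the centroid of a log-concave measure. Rates count rounds, not the arithmetic of this global step. They improve on the anchored rates when $n$ is large compared with $\nu$.

Several ingredients are borrowed. The center of gravity method is due to Levin and Newman; see~\cite{NY}, and~\cite{GNT} for its use in Bayesian classification. Separating half-spaces built from proximal steps appear in~\cite{ES}, and the averaging of cuts into a certificate in~\cite{NOR}. Our measure is a variant of the Besov priors of~\cite{LSS}, and shift inequalities for such priors are used in~\cite{ADH}. The extension of Gaussian correlation inequalities to Gaussian mixtures is studied in~\cite{ENT}. The last stage uses the anchoring of~\cite{Kim,Lieder}, with a potential of the type in~\cite{Diak}.

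Section~\ref{Sec:DD} recalls the framework and defines the interface variation. Section~\ref{Sec:ALM} presents the algorithm and the main theorems, and Section~\ref{Sec:Applications} applies them to imaging models. Section~\ref{Sec:Conclusion} contains closing remarks. The main theorems are proved in the two appendices.

\section{Domain decomposition framework}
\label{Sec:DD}
We follow the discrete setting of~\cite{Park} and identify Euclidean spaces with their duals. The norm $\|\cdot\|$ is Euclidean.

The pixel set $\Omega$ is partitioned into subdomains $\Omega_1,\dots,\Omega_\N$. The part $E_s$ of the energy belonging to $\Omega_s$ depends only on the pixels of a set $\tOmega_s\supset\Omega_s$, its essential domain. Put
\[
\tV=\bigoplus_{s=1}^\N\R^{\tOmega_s},\qquad \tE(\tu)=\sum_{s=1}^\N E_s(\tu_s).
\]
Throughout, each $E_s$ is proper, closed and convex. Let $\ker B\subset\tV$ be the subspace on which all copies of each pixel agree. We identify it with the space of images, so that $\tE=E$ there. The orthogonal projection $P_B$ onto $\ker B$ is pointwise averaging. A \emph{critical point} is a pair
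\[
(\tu^*,\lambda^*)\in\ker B\times(\ker B)^\perp\quad\text{with}\quad-\lambda^*\in\partial\tE(\tu^*).
\]

Let $p_1,\dots,p_m$ be the pixels having at least two copies, listed in a fixed order. Let $\omega_i$ be the number of copies of $p_i$, and set $M=m\max_i\omega_i$. Let $X\subset\tV$ consist of the vectors supported on the copies of these pixels, and let $\RG$ be the orthogonal projection onto $X$. Then $\dim X\le M$ and
\[
X=U\oplus(\ker B)^\perp,\qquad U=\RG(\ker B).
\]
The trace space $U$ is $\R^m$ with the inner product $\sum_i\omega_iy_iy_i'$.

\begin{definition}
The \emph{interface variation} of $y\in U$ is
\[
\|y\|_\var=\max_i|y_i|+\sum_{i<m}|y_{i+1}-y_i|.
\]
\end{definition}

We use a Haar basis of $U$. The normalized constant function has level $0$. Bisect the interval $\{1,\dots,m\}$ repeatedly into halves whose sizes differ by at most one. Consider an interval obtained after $j-1$ bisections that has at least two elements. Assign to it a unit vector that is supported on it, constant on each half, and orthogonal to constants; this vector has level $j$. Together these vectors form an orthonormal basis of $U$, and at most $2^j$ of them have level at most $j$.

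\begin{lemma}
\label{Lem:haar}
For $y\in U$ and $j\ge0$,
\[
\sum_{\psi\text{ of level }j}|\ip y\psi|\le2^{-j/2}\sqrt M\,\|y\|_\var .
\]
\end{lemma}
\begin{proof}
For $j=0$, use $\|y\|\le\sqrt M\max_i|y_i|$. For $j\ge1$, the interval $I$ of $\psi$ satisfies $2\le|I|\le\lceil m/2^{j-1}\rceil$, so $\sum_{i\in I}\omega_i\le4M/2^j$. Subtracting a constant from $y$ and applying the Cauchy--Schwarz inequality gives
\[
|\ip y\psi|\le\tfrac12\big(\max_Iy-\min_Iy\big)\sqrt{4M/2^j}.
\]
Now sum over the intervals of level $j$, which are disjoint.
\end{proof}

\section{Decoupled augmented Lagrangian method with centroid steps}
\label{Sec:ALM}
Fix $\eta>0$. We encode a trace $u\in U$ and a multiplier $\lambda\in(\ker B)^\perp$ by $z=u+\lambda/\eta\in X$. A round at $z$ computes
\begin{equation}
\label{local}
\tu\in\argmin_{v\in\tV}\Big\{\tE(v)+\ip\lambda v+\frac\eta2\|\RG v-u\|^2\Big\},
\end{equation}
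which consists of $\N$ independent local problems. We assume throughout that they have solutions, as they do when the domain of $\tE$ is bounded. The vector $\RG\tu$ is then unique, and we set
\[
r(z)=\RG\tu-u,\qquad Tz=z+r(z).
\]
The point $Tz$ encodes Park's update $u^+=P_B\RG\tu$, $\lambda^+=\lambda+\eta(I-P_B)\tu$. Hence
\begin{equation}
\label{residual}
\|r(z)\|^2=\|u-u^+\|^2+\frac1{\eta^2}\|\lambda-\lambda^+\|^2
\end{equation}
is the residual in~\eqref{old}. The only difference so far is that~\cite{Park} also penalizes pixels that are not shared.

Every critical point, encoded as $z^*$, satisfies $\ip{r(z)}{z^*-z}\ge\|r(z)\|^2$; see Lemma~\ref{Lem:basic}. A round thus excludes a half-space. We keep all these half-spaces and place the next round at the centroid of what remains, with respect to a measure that favors traces of small variation.

Choose $K=2^J$ with an integer $J\ge0$, and $\nu,\rho\ge0$, not both zero. Set
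\begin{equation}
\label{param}
n=32K,\qquad b=\frac{5\sqrt M\,\nu}{K^{3/2}}+\frac\rho{\sqrt K}.
\end{equation}
Let $\psi_1,\dots,\psi_d$ be the Haar vectors of level at most $2J$, so $d\le K^2$. If $\psi_i$ has level $j$, put $a_i=\max\{1,(K/2^j)^{3/2}\}$. Let $\pi$ be the law of
\begin{equation}
\label{prior}
Z=b\Big(\sum_{i=1}^da_i\zeta_i\psi_i+G\Big),
\end{equation}
where each $\zeta_i$ has density $\frac12e^{-|t|}$, $G$ is a standard Gaussian vector in $X$, and all are independent. The measure $\pi$ has a positive log-concave density on $X$. We also need the symmetric convex body
\[
\cC=\Big\{b\Big(\sum_{i=1}^da_it_i\psi_i+h\Big):\ \|t\|_1\le K,\ h\in X,\ \|h\|\le\sqrt K\Big\}
\]
and its support function
\begin{equation}
\label{support}
\sigma(e)=\max_{z\in\cC}\ip ez=bK\max_ia_i|\ip e{\psi_i}|+b\sqrt K\,\|e\|.
\end{equation}
The method is Algorithm~\ref{Alg}. It produces the image $\bar u$ after $n$ rounds and the residual $r(w_{n-1})$ after $2n$ rounds.

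\begin{algorithm}[ht]
\caption{Decoupled augmented Lagrangian method with centroid steps}
\label{Alg}
\begin{algorithmic}
\STATE Choose $\eta,\nu,\rho,K$ as above and let $\cL_0=X$.
\FOR{$k=1,\dots,n$}
\STATE Let $z_k$ be the centroid of $\pi$ conditioned on $\cL_{k-1}$.
\STATE Solve~\eqref{local} at $z_k$ in parallel, obtaining $\tu_k$ and $r_k=r(z_k)$.
\STATE $\cL_k=\{z\in\cL_{k-1}:\ip{r_k}{z-z_k}\ge0\}$
\ENDFOR
\STATE Find weights $\theta_k\ge0$ with sum $1$ minimizing $2\sigma\big(\sum_k\theta_kr_k\big)-\sum_k\theta_k\ip{r_k}{Tz_k}$.
\STATE $\bar u=P_B\sum_k\theta_k\tu_k$,\quad $\bar r=\sum_k\theta_kr_k$,\quad $w_0=\sum_k\theta_kz_k$
\FOR{$k=0,\dots,n-1$}
\STATE Solve~\eqref{local} at $w_k$ in parallel, obtaining $r(w_k)$.
\STATE $w_{k+1}=\frac1{k+2}w_0+\frac{k+1}{k+2}\big(w_k+2r(w_k)-2\bar r\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
\label{Rem:coarse}
The global steps use only the numbers $\ip{r_k}{r_l}$ and $\ip{r_k}{\psi_i}$. Indeed, conditioning on $\cL_{k-1}$ does not affect the component of $G$ orthogonal to $r_1,\dots,r_{k-1}$. So $z_k$ is a linear image of the centroid of an explicit log-concave density in dimension at most $K^2+n$. The weights solve a second-order cone program. Neither problem grows with the resolution.
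\end{remark}

\begin{remark}
\label{Rem:centroid}
By Gr\"unbaum's inequality for log-concave distributions~\cite[Lemma~5.12]{LV}, a closed half-space containing the centroid has probability at least $1/e$. Our proofs use only the weaker property
\begin{equation}
\label{depth}
\pi(\cL_{k-1}\cap\mathcal H)\ge\tfrac14\,\pi(\cL_{k-1})\quad\text{for every closed half-space }\mathcal H\ni z_k.
\end{equation}
Any approximate centroid satisfying~\eqref{depth} may therefore be used. Such points can be computed with high probability by random sampling~\cite{BV,LV}.
\end{remark}

We now state the convergence results. Theorem~\ref{Thm:rate} bounds the residual~\eqref{residual} and Theorem~\ref{Thm:energy} bounds the energy error. Both are proved in Appendix~\ref{App:analysis}. We have not tried to optimize the constants.

\begin{theorem}
\label{Thm:rate}
Let $\eta>0$. Suppose that a critical point $(\tu^*,\lambda^*)$ and some $y\in U$ satisfy
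\[
\|y\|_\var\le\nu,\qquad\|\RG\tu^*-y\|^2+\frac1{\eta^2}\|\lambda^*\|^2\le\rho^2 .
\]
Then Algorithm~\ref{Alg} gives
\[
\|r(w_{n-1})\|^2\le\Big(\frac{120\sqrt M\,\nu}{K^2}+\frac{24\rho}K\Big)^2\le C\Big(\frac{M\nu^2}{n^4}+\frac{\rho^2}{n^2}\Big).
\]
\end{theorem}

The algorithm does not need to know $y$. The choice $y=0$, $\nu=0$ recovers the order of~\cite{Kim,Lieder} for the initial guess $0$. The choice $y=\RG\tu^*$ gives the bound announced in the introduction.

For the energy error we assume that, for some $\Lambda>0$,
\begin{equation}
\label{lip}
E(P_Bv)\le\tE(v)+\Lambda\|(I-P_B)v\|\qquad\text{for all }v\in\tV.
\end{equation}
This holds if $\tE$ is $\Lambda$-Lipschitz in the interface values on its domain and $P_B$ preserves that domain.

\begin{theorem}
\label{Thm:energy}
Assume~\eqref{lip}, and suppose that $E$ has a minimizer $\tu^*$ with $\|\RG\tu^*\|_\var\le\nu$, where $\nu>0$. Run Algorithm~\ref{Alg} with $\rho=5\sqrt M\,\nu/K$ and $\eta=\Lambda/\rho$. Then
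\[
E(\bar u)-\min E\le\frac{320\,\Lambda\sqrt M\,\nu}{K^2}=\frac{C\Lambda\sqrt M\,\nu}{n^2},
\qquad
\|r(w_{n-1})\|\le\frac{240\sqrt M\,\nu}{K^2}.
\]
\end{theorem}

The new orders are optimal, even if much more general local problems are allowed. Call a \emph{generalized round} the following operation: for each $s$, choose a strictly convex real-valued function $\phi_s$ of the interface values, and receive a minimizer of $E_s+\phi_s$ together with its energy. This includes~\eqref{local} with any positive definite penalty matrix on each subdomain. The next theorem is proved in Appendix~\ref{App:lower}.

\begin{theorem}
\label{Thm:lower}
Let $n$ be an integer, $2\le\nu\le n$, and $\Lambda>0$. Let $\N=2$ and let $\tOmega_1=\tOmega_2$ have $m\ge8(n+1)$ pixels, so that $M=2m$. Consider any deterministic method that accesses $E_1,E_2$ only through $n$ generalized rounds.
\begin{enumerate}
\item[(a)] There are convex energies with a critical point $(\tu^*,0)$, where $\|\tu^*\|_\var\le\nu$, for which the local solution $\tu$ of the last round satisfies
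\[
\|(I-P_B)\tu\|\ge2^{-10}\sqrt M\,\nu/(n+1)^2 .
\]
\item[(b)] There are convex energies satisfying the assumptions of Theorem~\ref{Thm:energy} for which the image $u$ returned by the method satisfies
\[
E(u)-\min E\ge2^{-10}\Lambda\sqrt M\,\nu/(n+1)^2 .
\]
\end{enumerate}
\end{theorem}

Since $\|r(z)\|\ge\|(I-P_B)\tu\|$, part (a) matches the first term in Theorem~\ref{Thm:rate}.

\section{Applications}
\label{Sec:Applications}
We show that for total variation models all the parameters are available in advance. Let $\Omega=\{1,\dots,N\}^2$ and consider
\begin{equation}
\label{model}
E(u)=\sum_{p\in\Omega}\Big(F_p((Au)_p)+|\nabla^+u|_p\Big),\qquad0\le u\le1,
\end{equation}
where $|\nabla^+u|_p$ is the Euclidean length of the forward difference gradient. Each $F_p$ is convex and $\alpha$-Lipschitz on $[0,1]$. The matrix $A$ is nonnegative, its row and column sums are at most $1$, and it couples only pixels at $\ell^\infty$-distance at most $l$, where $l\ge1$. The local energy $E_s$ is the sum over $p\in\Omega_s$, with the constraint imposed on all of $\tOmega_s$.

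\subsection{Models}
For an image $f$ with values in $[0,1]$, the form~\eqref{model} covers the following.
\begin{itemize}
\item Convex Chan--Vese segmentation: $A=I$ and $F_p(t)=\alpha t\,[(f_p-c_1)^2-(f_p-c_2)^2]$, with $c_1,c_2\in[0,1]$.
\item $TV$-$L^1$ denoising and deblurring, with the intensity constraint added: $A$ is the identity or an averaging kernel, and $F_p(t)=\alpha|t-f_p|$.
\item ROF denoising and inpainting: $A=I$, with $F_p(t)=\frac\alpha2(t-f_p)^2$ at known pixels and $F_p=0$ elsewhere.
\end{itemize}
Refining a fixed model on the unit square corresponds to taking $\alpha=\alpha_0/N$ with $\alpha_0$ fixed. The energy of that model is then represented by $E/N$.

\subsection{A rate independent of the resolution}
Let $N=qH$ with integers $q\ge1$ and $H\ge2l$. Draw $t$ uniformly from $\{1,\dots,H\}$. Cut $\Omega$ between rows $i$ and $i+1$, and between columns $i$ and $i+1$, whenever $i\equiv t\pmod H$. This gives at most $(q+1)^2$ subdomains.

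Every shared pixel lies in one of the $2l$ rows or columns nearest to a cut. There are at most $4lq$ such lines. We list the shared pixels line by line, in their natural order, skipping those already listed.

\begin{corollary}
\label{Cor:TV}
Consider~\eqref{model} with $\alpha=\alpha_0/N\le1$. Choose the parameters as in Theorem~\ref{Thm:energy}, with $\nu=lq(4+6\alpha_0)$ and $\Lambda=5\sqrt M$. With probability at least $1/2$ over $t$,
\[
\frac{E(\bar u)-\min E}N\le\frac{C\,l^2q^2(1+\alpha_0)}{n^2},
\qquad
\frac{\|r(w_{n-1})\|^2}M\le\frac{C\,l^2q^2(1+\alpha_0)^2}{n^4},
\]
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
Since $H\ge2l$, each pixel has at most four copies, so $M\le16lqN$. On its domain, which $P_B$ preserves, $\tE$ is $(\alpha+4)$-Lipschitz for the $\ell^1$-norm. As $(I-P_B)v$ has at most $M$ nonzero entries, \eqref{lip} holds with $\Lambda=5\sqrt M$.

Fix a minimizer $u^*$ before drawing $t$. Comparison with $u=0$ gives $\sum_p|\nabla^+u^*|_p\le\alpha N^2=\alpha_0N$. The variations of $u^*$ along all rows and columns therefore sum to at most $\sqrt2\alpha_0N$. A given line is listed with probability at most $2l/H$. Hence the sum of the variations along the listed lines has expectation at most $3lq\alpha_0$. By Markov's inequality it is at most $6lq\alpha_0$ with probability at least $1/2$.

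Skipping pixels does not increase variation. The passages between lines and the term $\max_i|y_i|$ add at most $4lq$. So $\|\RG u^*\|_\var\le\nu$ on this event, and Theorem~\ref{Thm:energy} applies.
\end{proof}

Repeating the computation with $k$ independent shifts and keeping the image of least energy reduces the failure probability of the energy bound to $2^{-k}$.

\begin{remark}
For comparison, take $\eta=1$ and the initial guess $0$, so that the initial distance is $O(\sqrt M)$. Through~\eqref{gap} below, the estimate~\eqref{old} for $T$ gives the normalized energy error $O(lq/\sqrt n)$, and anchoring gives $O(lq/n)$. Corollary~\ref{Cor:TV} is better once $n$ exceeds a constant multiple of $lq(1+\alpha_0)$, whatever the resolution.
\end{remark}

\section{Conclusion}
\label{Sec:Conclusion}
A bound on the variation of a solution along the interfaces lowers the optimal energy error of primal domain decomposition for Lipschitz convex energies from order $1/n$ to order $1/n^2$. It lowers the primal term of the squared residual from order $1/n^2$ to order $1/n^4$. For the total variation models~\eqref{model}, such a bound holds for at least half of the shifts of the subdomain grid, uniformly in the resolution.

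Several questions remain. Our constants are large, the centroid step is expensive, and we have not tested the method numerically; a cheaper step with the same rate would be valuable. The parameter $\nu$ grows with the number of subdomains. Finally, the energies in Theorem~\ref{Thm:lower} are not of the form~\eqref{model}, so particular imaging models may admit still faster rates.

\appendix
\section{Convergence analysis of Algorithm~\ref{Alg}}
\label{App:analysis}
The argument compares two estimates of $\pi(\cL_n)$. Each cut removes a fixed fraction of the mass. On the other hand, a point of $2\cC$ lying well inside every cut would keep too much mass around it. We begin with two standard properties of a round.

\begin{lemma}
\label{Lem:basic}
For $z,z'\in X$,
\begin{equation}
\label{mono}
\ip{r(z)-r(z')}{Tz-Tz'}\le0 .
\end{equation}
If $\tu$ solves~\eqref{local} at $z$, then for $v\in\ker B$ and $\mu\in(\ker B)^\perp$,
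\begin{equation}
\label{gap}
\tE(\tu)+\ip\mu\tu-E(v)\le\eta\,\ip{r(z)}{\RG v+\mu/\eta-Tz}.
\end{equation}
In particular, if $(\tu^*,\lambda^*)$ is critical and $z^*=\RG\tu^*+\lambda^*/\eta$, then $\ip{r(z)}{z^*-Tz}\ge0$.
\end{lemma}
\begin{proof}
Write $Q=I-P_B$ and $r=r(z)$. Optimality in~\eqref{local} gives $\xi:=-\lambda-\eta r\in\partial\tE(\tu)\cap X$. Moreover,
\[
\xi=-\eta(P_Br+QTz),\qquad\RG\tu=P_BTz+Qr.
\]
With these formulas, monotonicity of $\partial\tE$ is~\eqref{mono}. Next put $e=\RG v+\mu/\eta-Tz$. The left side of~\eqref{gap} is at most
\[
\ip{\xi+\mu}{\RG\tu-\RG v}=\eta\ip{Qe-P_Br}{Qr-P_Be}=\eta\ip re.
\]
For a critical point $(v,\mu)$, the left side of~\eqref{gap} is nonnegative.
\end{proof}

The body $\cC$ contains the points with which we compare.

\begin{lemma}
\label{Lem:body}
If $y\in U$, $\|y\|_\var\le\nu$, $e\in X$ and $\|e\|\le\rho$, then $y+e\in\cC$.
\end{lemma}
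\begin{proof}
By Lemma~\ref{Lem:haar},
\[
\sum_{i=1}^d\frac{|\ip y{\psi_i}|}{a_i}
\le\sqrt M\,\nu\Big(K^{-3/2}\sum_{j\le J}2^j+\sum_{j>J}2^{-j/2}\Big)
\le\frac{5\sqrt M\,\nu}{\sqrt K}\le bK.
\]
Let $y'$ be the part of $y$ on levels above $2J$. The same lemma gives $\|y'\|^2\le M\nu^2\sum_{j>2J}2^{-j}=M\nu^2/K^2$. Hence $\|y'+e\|\le\sqrt M\,\nu/K+\rho\le b\sqrt K$.
\end{proof}

The next lemma is the key estimate. Its exponent does not depend on the dimension of $X$.

\begin{lemma}
\label{Lem:mass}
For $z\in2\cC$ and unit vectors $e_1,\dots,e_n\in X$,
\[
\mathbb P\big(|\ip{e_k}{Z-z}|\le8b\ \text{ for all }k\big)\ge e^{-9K}.
\]
\end{lemma}
\begin{proof}
Write $z=b(\sum_ia_it_i\psi_i+h)$ with $\|t\|_1\le2K$ and $\|h\|^2\le4K$. Put
\[
D=\{x\in X:|\ip{e_k}x|\le8\text{ for all }k\},\qquad
S=\Big\{(\zeta,g):\sum_ia_i\zeta_i\psi_i+g\in D\Big\}.
\]

\emph{Step 1: removing the shift.} Let $p$ be the density of $(\zeta,G)$. The probability in question equals
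\[
\int_Sp(\zeta+t,g+h)\,d\zeta\,dg
\ge e^{-\|t\|_1-\|h\|^2/2}\int_Sp(\zeta,g)\,e^{-\ip gh}\,d\zeta\,dg
\ge e^{-4K}\,\mathbb P\big((\zeta,G)\in S\big).
\]
For the last inequality, note that $S$ and $p$ are symmetric, so $e^{-\ip gh}$ may be replaced by $\cosh\ip gh\ge1$.

\emph{Step 2: removing the weights.} Since $a_i\ge1$, the density of $a_i\zeta_i$ is everywhere at least $1/a_i$ times that of $\zeta_i$. Also,
\[
\sum_i\log_2a_i=\frac32\sum_{j<J}\#\{i:\psi_i\text{ has level at most }j\}\le\frac32K.
\]
Thus $\prod_ia_i\le e^{2K}$. With $Y=\sum_i\zeta_i\psi_i+G$, we get $\mathbb P((\zeta,G)\in S)\ge e^{-2K}\,\mathbb P(Y\in D)$.

\emph{Step 3: the slabs.} A standard normal variable $\gamma$ satisfies
\begin{equation}
\label{normal}
\mathbb P(|\gamma|\le1/s)\ge e^{-2s^2}\qquad(s>0).
\end{equation}
If $s^2\le1/2$, this follows from Chebyshev's inequality and $1-s^2\ge e^{-2s^2}$. If $s^2\ge1/2$, use that $x\mapsto\mathbb P(|\gamma|\le x)$ is concave on $[0,\infty)$, vanishes at $0$, and is at least $1/2$ at $\sqrt2$. This gives the lower bound $1/(2\sqrt2s)\ge1/(1+2s^2)\ge e^{-2s^2}$.

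We may write $\zeta_i=\sqrt{2\tau_i}\,\gamma_i$, with $\tau_i$ standard exponential and $\gamma_i$ standard normal, all independent. Given $\tau$, the variables $\ip{e_k}Y$ are jointly centered Gaussian, with variances
\[
s_k^2=1+2\sum_i\tau_i\ip{e_k}{\psi_i}^2,\qquad\mathbb E\,s_k^2\le3 .
\]
\v Sid\'ak's inequality~\cite{Sidak} states that a centered Gaussian vector $(\xi_k)$ satisfies $\mathbb P(|\xi_k|\le c_k\text{ for all }k)\ge\prod_k\mathbb P(|\xi_k|\le c_k)$. Together with~\eqref{normal} and Jensen's inequality, it gives
\[
\mathbb P(Y\in D)\ge\mathbb E\exp\Big(-\frac1{32}\sum_{k=1}^ns_k^2\Big)\ge e^{-3n/32}=e^{-3K}.
\]
Multiplying the three estimates proves the lemma.
\end{proof}

With the weights of Algorithm~\ref{Alg}, define the affine function
\[
g(z)=\sum_{k=1}^n\theta_k\ip{r_k}{z-Tz_k}.
\]
Its gradient is $\bar r$.

\begin{lemma}
\label{Lem:cert}
We have $g(z)\le16b^2$ for all $z\in2\cC$.
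\end{lemma}
\begin{proof}
By~\eqref{support}, the weights minimize $\max_{z\in2\cC}g(z)$. By the minimax theorem, the minimal value is
\[
\max_{z\in2\cC}\ \min_{1\le k\le n}\ip{r_k}{z-Tz_k}.
\]
Suppose that some $z\in2\cC$ has $\ip{r_k}{z-Tz_k}>16b^2$ for every $k$. Then every $r_k$ is nonzero, and
\[
\ip{r_k}{z-z_k}>16b^2+\|r_k\|^2\ge8b\|r_k\|.
\]
With $e_k=r_k/\|r_k\|$, the event in Lemma~\ref{Lem:mass} therefore implies $Z\in\cL_n$. So $\pi(\cL_n)\ge e^{-9K}$. On the other hand, hyperplanes have $\pi$-measure zero, so~\eqref{depth} gives $\pi(\cL_n)\le(3/4)^{32K}$. This is a contradiction because $32\log(4/3)>9.2$.
\end{proof}

For the residual we also need to know where the centroids lie.

\begin{lemma}
\label{Lem:centers}
We have $\ip e{z_k}\le91\,\sigma(e)$ for all $e\in X$ and $1\le k\le n$.
\end{lemma}
\begin{proof}
By homogeneity, assume $\sigma(e)=K/2$. Put $c_i=ba_i\ip e{\psi_i}$. Then $|c_i|\le1/2$ and $b^2\|e\|^2\le K/4$. At most $K$ of the $a_i$ exceed $1$, so $\sum_ic_i^2\le K/4+b^2\|e\|^2\le K/2$. Consequently,
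\[
\log\mathbb E\exp\ip eZ=\frac{b^2\|e\|^2}2-\sum_i\log(1-c_i^2)\le\frac K8+\frac43\cdot\frac K2\le K .
\]
Repeated use of~\eqref{depth} gives $\mathbb P(\ip eZ\ge\ip e{z_k})\ge\frac14\pi(\cL_{k-1})\ge4^{-n}$. By Markov's inequality, $\ip e{z_k}\le K+32K\log4\le91K/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:rate}]
By Lemmas~\ref{Lem:body} and~\ref{Lem:basic}, the point $z^*=\RG\tu^*+\lambda^*/\eta$ lies in $\cC$ and satisfies $g(z^*)\ge0$. Since $z^*+\cC\subset2\cC$, Lemma~\ref{Lem:cert} and~\eqref{support} yield
\begin{equation}
\label{rbar}
\sigma(\bar r)\le16b^2,\qquad\|\bar r\|\le16b/\sqrt K .
\end{equation}
Let $\bar z=\sum_k\theta_kTz_k=w_0+\bar r$. By Lemmas~\ref{Lem:cert} and~\ref{Lem:centers} and by~\eqref{rbar},
\[
g(\bar z)=g(0)+\ip{\bar r}{w_0}+\|\bar r\|^2\le(16+91\cdot16+256)\,b^2=1728\,b^2 .
\]
For any $z\in X$, apply~\eqref{mono} with $z'=z_k$ and average with the weights $\theta_k$. This gives $\ip{r(z)}{Tz-\bar z}\le g(Tz)=g(\bar z)+\ip{\bar r}{Tz-\bar z}$, and hence
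\begin{equation}
\label{enlarge}
\ip{r(z)-\bar r}{Tz-\bar z}\le1728\,b^2 .
\end{equation}

Now consider the second loop, and put $p_k=r(w_k)-\bar r$. By~\eqref{mono},
\[
\|p_{k+1}-p_k\|^2+\ip{p_{k+1}}{w_{k+1}-w_k}-\ip{p_k}{w_{k+1}-w_k}\le0 .
\]
The update rule can be written in the two forms
\[
w_{k+1}-w_k=2p_k-\frac{w_{k+1}-w_0}{k+1}=\frac{2(k+1)}{k+2}\,p_k-\frac{w_k-w_0}{k+2}.
\]
Insert the first form into the inner product with $p_{k+1}$ and the second into the one with $p_k$. Multiplying by $(k+1)(k+2)$ shows that
\[
\Phi_k=k(k+1)\|p_k\|^2-(k+1)\ip{p_k}{w_k-w_0}
\]
is nonincreasing. Since $\Phi_0=0$, we obtain from~\eqref{enlarge}
\[
(k+1)\|p_k\|^2\le\ip{p_k}{w_k+p_k-w_0}=\ip{p_k}{Tw_k-\bar z}\le1728\,b^2 .
\]
Thus $\|p_{n-1}\|^2\le54b^2/K$. With~\eqref{rbar}, this gives $\|r(w_{n-1})\|\le24b/\sqrt K$, which is the claim by~\eqref{param}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:energy}]
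Let $\bar v=\sum_k\theta_k\tu_k$. Choose $\mu\in(\ker B)^\perp$ with $\|\mu\|\le\Lambda$ and $\ip\mu{\bar v}=\Lambda\|(I-P_B)\bar v\|$. Since $\|\mu\|/\eta\le\rho$, Lemma~\ref{Lem:body} shows that $z=\RG\tu^*+\mu/\eta\in\cC$. By~\eqref{lip}, convexity, \eqref{gap} and Lemma~\ref{Lem:cert},
\[
E(\bar u)-E(\tu^*)\le\sum_k\theta_k\big(\tE(\tu_k)+\ip\mu{\tu_k}-E(\tu^*)\big)\le\eta\,g(z)\le16\eta b^2 .
\]
Here $b=2\rho/\sqrt K$, so $16\eta b^2=64\Lambda\rho/K=320\Lambda\sqrt M\,\nu/K^2$.

By~\eqref{lip}, $\tu^*$ minimizes $\tE+\Lambda\|(I-P_B)\,\cdot\,\|$ over $\tV$. The subdifferential sum rule then gives a critical point $(\tu^*,\lambda^*)$ with $\|\lambda^*\|\le\Lambda=\eta\rho$. Theorem~\ref{Thm:rate} with $y=\RG\tu^*$ gives the residual bound.
\end{proof}

\section{A remark on optimality}
\label{App:lower}
We prove Theorem~\ref{Thm:lower} with a resisting oracle~\cite{NY} that splits a chain between two functions, as in~\cite{WS}. Here the solution must have small variation and the gradients must be bounded at every pixel. To arrange this, we work with $O(n)$ cells and freeze coordinates that have become large, an idea from discrepancy theory~\cite{LM}.

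\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
Set
\[
\kappa=2n+2,\qquad h=\Big\lfloor\frac m{4\kappa}\Big\rfloor\ge\frac m{8\kappa},\qquad c=\frac\nu{16\kappa}\le\frac18 .
\]
Then $hc\ge2^{-10}M\nu/(n+1)^2$. Divide the first $4\kappa h$ pixels into $4\kappa$ consecutive cells of size $h$. For $u\in\R^m$, let $Su\in\R^{4\kappa}$ be the vector of cell averages of $u-\frac12$.

\emph{The energies.} We will choose mutually orthogonal vectors $v_1,\dots,v_\kappa\in\R^{4\kappa}$ of norm $1/2$ such that all the sums
\[
x_k=\sum_{i\le k}v_i,\qquad x_k'=\sum_{i\le k}(-1)^iv_i
\]
lie in $[-1,1]^{4\kappa}$. Define $\ell_k(u)=c+\ip{x_k}{Su}$ for odd $k$, and $\ell_k(u)=-\ip{x_k}{Su}$ for even $k$. For $s=1,2$, let
\[
f_s=\max\big(\{0\}\cup\{\ell_k:k\le\kappa,\ k\equiv s\bmod2\}\big).
\]
For part (a), let $E_s$ be the indicator function of $\{u\in[0,1]^m:f_s(u)=0\}$. For part (b), let $E_s=\Lambda M^{-1/2}hf_s$ on $[0,1]^m$ and $+\infty$ elsewhere. In the latter case $\tE$ is $\Lambda M^{-1/2}$-Lipschitz for the $\ell^1$-norm on its domain, so~\eqref{lip} holds.

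Let $u^*$ be constant on cells, with $Su^*=4c\,x_\kappa'$, and equal to $\frac12$ on the remaining pixels. Then $u^*\in[0,1]^m$. Since $\ip{x_k}{Su^*}=c\sum_{i\le k}(-1)^i$, all the $\ell_k$ vanish at $u^*$. So $u^*$ minimizes both $E_1$ and $E_2$, with value $0$, and $((u^*,u^*),0)$ is a critical point. Furthermore,
\[
\|u^*\|_\var\le1+8c\|x_\kappa'\|_1\le1+8c\sqrt{4\kappa}\,\frac{\sqrt\kappa}2=1+\frac\nu2\le\nu .
\]

\emph{The choice of the vectors.} Number the local problems $1,\dots,2n$, so that round $j$ consists of problem $2j-1$ for $E_1$ and problem $2j$ for $E_2$. Suppose that $v_i$ and $u_i$ have been fixed for $i<k$. Choose $v_k$ of norm $1/2$ such that
\begin{itemize}
\item $v_k$ is orthogonal to $v_i$ and $Su_i$ for all $i<k$;
\item $v_k$ vanishes at each coordinate where $x_{k-1}$ or $x_{k-1}'$ exceeds $1/2$ in absolute value.
\end{itemize}
Since $\|x_{k-1}\|^2=\|x_{k-1}'\|^2=(k-1)/4$, these are at most $4(k-1)<4\kappa$ linear conditions, so $v_k$ exists. As $\|v_k\|_\infty\le1/2$, the sums $x_k$ and $x_k'$ remain in the cube.

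For $k\le2n$, let $u_k$ be the solution of local problem $k$ for the truncated energy that uses only the $\ell_i$ with $i\le k$. It exists because that energy is continuous on a compact domain, which contains a point with $Su=4c\,x_k'$. It is unique by strict convexity. Let $u_{2n+1}$ be the image returned by the method. This defines all $\kappa$ vectors.

For $i>k$ with $i\equiv k\bmod2$, orthogonality gives $\ell_i(u_k)=\ell_k(u_k)$. The final energy therefore dominates the truncated one and agrees with it at $u_k$. Hence all the answers are correct for the final energies.

\emph{The lower bounds.} In case (a), we have $\ell_{2n-1}(u_{2n-1})\le0$, $\ell_{2n}(u_{2n})\le0$ and $v_{2n}\perp Su_{2n-1}$. Thus
\[
c\le\ip{x_{2n}}{Su_{2n}-Su_{2n-1}}\le h^{-1}\|u_{2n}-u_{2n-1}\|_1 .
\]
For $\tu=(u_{2n-1},u_{2n})$, it follows that $\|(I-P_B)\tu\|=\|u_{2n}-u_{2n-1}\|/\sqrt2\ge hc/\sqrt M$.

In case (b), the output $u=u_{2n+1}$ satisfies $v_{2n+2}\perp Su$. Hence $\ell_{2n+1}(u)+\ell_{2n+2}(u)=c$, and so $E(u)\ge\Lambda hc/\sqrt M$.

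Both claims now follow from the lower bound on $hc$.
\end{proof}

\end{document}
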